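# Optimal Storage Capacity of Few-Body Associative Memories for Entangled States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random entangled states a $k$-body Hamiltonian on $N$ spins can store with macroscopic basins when its couplings are completely unrestricted. Up to logarithms, the number is at most $N^q$ with $q=\lfloor (k-\ell)/d\rfloor$. Here $d$ is the lowest order at which a memory has correlations, and $\ell$ is the lowest order of a Hamiltonian that has it as a ground state. For $q\ge2$, a Hebbian rule attains the bound for broad families, including entangled pairs and graph states. Classical patterns have $q=k-1$, whereas clusters in which every spin is entangled have $q\le k-2$. In particular, no four-body Hamiltonian stores more than $N\,\mathrm{polylog}\,N$ random singlet coverings. We also show that graph states, stored with the optimal exponent, are retrieved from adversarial errors by a cooling cycle that does not depend on the memories.

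## I. Introduction

An associative memory recovers a stored pattern from a damaged copy. In the Hopfield network [1] the patterns sit in valleys of an energy function, and pairwise Hebbian couplings hold a number of them proportional to the number of spins [2]. Interactions among $k$ spins raise this number to order $N^{k-1}$ [3,4]. Newman proved that at such loads the patterns are surrounded by extensive energy barriers, provided a small fraction of errors is tolerated [5]. Gardner posed the complementary problem of finding the capacity when the couplings are chosen optimally [6]. Her formulation separates the limits of an architecture from those of a learning rule.

Quantum versions of this problem have followed several routes. General quantum channels can have exponentially many fixed points, but are not restricted to few-body interactions [7,8]. Gardner's program has been applied to open Hopfield networks that store classical patterns [9]. Quantum vector spins can improve the stability of product-state memories [10], although exact spectra of small networks show how easily quantization hides the stored data [11].

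Hu, Agarwal and Martin recently proposed storing entangled states [12]. Their memories are singlet coverings, and their Hamiltonians contain products of $p$ exchange operators, so that $k=2p$. Testing stability against rotations of one or two spins, they estimated a capacity of $N^{2p-1}/\log N$ and suggested a possible quantum advantage. They left open both the storage of graph states and retrieval by a dissipative process. Behind these questions lies a more basic one: how does entanglement change the best capacity that few-body interactions can achieve?

We show that it lowers the capacity by a power of $N$ that can be read off from the stored state. Our upper bound covers every $k$-body Hamiltonian, with no assumption on its norm, its symmetries, or the height of its barriers. The closest earlier obstruction that we know concerns a single quantum code state, which is far from every eigenstate of a nontrivial, sufficiently local Hamiltonian [13]. Here each memory has a gapped few-body parent Hamiltonian, and the obstruction comes from storing many of them together.

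## II. Method and Model

A Hamiltonian is *$k$-local* if it is a real linear combination of Pauli strings of weight at most $k$. We fix $k$ and let $N\to\infty$.

### A. Memories

Hopfield patterns arise by flipping the spins of a reference state at random. In the same way we take
$$|\psi^\mu\rangle=W_\mu|\psi_0^\mu\rangle,\qquad \mu=1,\dots,K,$$
where the *templates* $\psi_0^\mu$ are deterministic and the *frames* $W_\mu$ are independent uniformly random Pauli strings.

*Cluster memories.* Fix a pure state $\phi$ of $w$ spins. Each template is a product of $N/w$ copies of $\phi$, on a partition of the spins that may depend on $\mu$. We attach three integers $d\le\ell\le\ell'$ to $\phi$:

- $d$ is the least weight of a nonidentity Pauli string with nonzero expectation in $\phi$;
- $\ell$ is the least $j$ for which $\phi$ is a ground state of a nonscalar $j$-local Hamiltonian;
- $\ell'$ is the least $j$ for which $\phi$ is the unique ground state of a $j$-local Hamiltonian.

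*Graph memories.* Each template is the graph state [14] of a $\Delta$-regular graph without cycles of length three or four. The graph may depend on $\mu$. The state is fixed by the checks $X_i\prod_{j\sim i}Z_j$, and we set $d=\ell=\ell'=\Delta+1$.

*Singlet coverings.* We also treat the ensemble of Ref. [12], namely independent uniform perfect matchings with a singlet on each pair and no frames. Here $d=\ell=2$.

The exponents of interest are
$$q=\left\lfloor\frac{k-\ell}{d}\right\rfloor,\qquad q'=\left\lfloor\frac{k-\ell'}{d}\right\rfloor .$$

### B. Storage Criterion

Let $\mathcal B_j^\mu$ be the span of the vectors $P|\psi^\mu\rangle$, where $P$ runs over Pauli strings of weight at most $j$. The *error number* $D_\mu$ is the operator equal to $j$ on $\mathcal B^\mu_j\ominus\mathcal B^\mu_{j-1}$. Fix a basin radius $\delta$ and a tolerance $\epsilon$. We call a density matrix $\rho$ *damaged* if it is supported in $\mathcal B^\mu_{\delta N}$ and $\operatorname{tr}\rho D_\mu\ge\epsilon N$.

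We say that $H$ *stores* $\psi^\mu$ if
$$\operatorname{tr}H\rho>\langle\psi^\mu|H|\psi^\mu\rangle\qquad\text{for every damaged }\rho. \tag{1}$$
This is a quantum form of Newman's criterion [5]. It extends the energy comparison of Ref. [12] to extensive errors. The memory need not be an eigenstate, and states with fewer than $\epsilon N$ errors may have lower energy.

The *optimal capacity* $K_{\max}$ is the largest $K$ for which, with probability at least $1/2$, some $k$-local Hamiltonian stores all $K$ memories.

### C. Hebbian Construction

For cluster memories, let $A$ be a multiple of a weight-$d$ Pauli string with $\langle\phi|A|\phi\rangle=1$. Let $B$ be a traceless $\ell'$-local operator whose unique top eigenvector is $\phi$, with eigenvalue $1$. Define the overlaps $x_\nu$ and $b_\nu$ by averaging $A$ and $B$ over the clusters of memory $\nu$, in its frame. For graph memories, let $x_\nu=b_\nu$ be the average of the checks of memory $\nu$, in its frame. Set
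$$H_{\rm Hebb}=-N\sum_{\nu=1}^KF_\nu,\qquad F_\nu=\frac12\Big\{x_\nu^{q'},\;b_\nu-\frac{q'}{q'+1}x_\nu\Big\}. \tag{2}$$

This Hamiltonian is $k$-local. The factor $x_\nu^{q'}$ recognizes the memory using the shortest correlations available, and switches on its parent Hamiltonian. The subtracted term cancels the force that this factor would exert on the memory. When $b_\nu=x_\nu$, Eq. (2) is the familiar power-law rule [4].

## III. Energetic Stability and Storage Capacity

**Theorem 1.** *Consider cluster memories, graph memories or singlet coverings with $q\ge1$. For every $\delta\in(0,1)$ there is $\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and*
$$K\ge N^q(\log N)^{2k^2+3},$$
*then, with probability tending to one, no $k$-local Hamiltonian stores all $K$ memories. For completely arbitrary templates and $k\ge2$, the same holds with $q=k-1$.*

**Theorem 2.** *Consider cluster or graph memories with $q'\ge2$. For every sufficiently small $\delta>0$ and every $\epsilon>0$ there is $\alpha>0$ with the following property. If $K\le\alpha N^{q'}$, then with probability $1-e^{-\Omega(N)}$,*
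$$\operatorname{tr}H_{\rm Hebb}\rho-\langle\psi^\mu|H_{\rm Hebb}|\psi^\mu\rangle\ge c\operatorname{tr}\rho D_\mu$$
*for every $\mu$ and every damaged $\rho$, where $c>0$ is independent of $N$.*

The proofs are in Appendices A and B. For cluster and graph memories with $\ell=\ell'$ and $q\ge2$, and for small $\delta$ and $\epsilon\le\epsilon_0$, they give
$$\boxed{K_{\max}=N^{\lfloor(k-\ell)/d\rfloor+o(1)}.}$$

| Memory | $d$ | $\ell=\ell'$ | Exponent $q$ |
|---|---|---|---|
| Product states | 1 | 1 | $k-1$ |
| Partially entangled pairs | 1 | 2 | $k-2$ |
| Bell pairs | 2 | 2 | $\lfloor k/2\rfloor-1$ |
| Degree-$\Delta$ graph states | $\Delta+1$ | $\Delta+1$ | $\lfloor k/(\Delta+1)\rfloor-1$ |

No choice of templates exceeds the classical exponent $k-1$. Moreover, a ground state of a nonscalar 1-local Hamiltonian always contains a spin in a pure state. If every spin of $\phi$ is entangled, we therefore have $\ell\ge2$ and $q\le k-2$. Arbitrarily weak entanglement already costs a factor of $N$.

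For singlet coverings with $k=2p\geq4$, Theorem 1 gives $K_{\max}\le N^{p-1}\,\mathrm{polylog}\,N$. This does not contradict the two-spin calculation of Ref. [12]. It shows that the much larger number found there cannot be given macroscopic basins in the sense of Eq. (1), whatever the couplings.

The mechanism is as follows. The average energy of the memories depends only on the $k$-body correlations of their uniform mixture. For a suitable kind of damage, only about $N^q$ of the correlations through a given spin change in each memory. Averaging over random memories reduces the squared length of this change to $N^q/K$. Once that is small, the change can be compensated by giving the damaged spins weak, carefully correlated polarizations. The damaged ensemble then has essentially the same $k$-body correlations as the intact one, with enough freedom left to lower the energy of any given Hamiltonian.

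Corrections that are small in Euclidean norm are familiar from work on almost $k$-wise independence [15]. Such an estimate would only reach $K\sim N^{q+1}$. We gain the last factor of $N$ by working with operator norms of the correlation tensors.

## IV. Retrieval

We now show that stored graph states can be recovered dynamically. Attach a fresh ancilla in the state $|0\rangle$ to each spin, evolve for a time $t_0$ under
$$H_{\rm Hebb}+\sum_i\big(2n_i+JZ_i\tau_i^x\big), \tag{3}$$
and discard the ancillas. Here $n_i$ and $\tau_i^x$ are the occupation number and flip operator of ancilla $i$. Cycles of this kind are used to cool quantum simulators [16]. The coupling contains no information about the graphs or the frames.

**Theorem 3.** *Consider graph memories with $q\ge2$. For every sufficiently small $\delta>0$ there are constants $J,t_0,\alpha,c>0$ such that, for $K\le\alpha N^q$, the following holds with probability $1-e^{-\Omega(N)}$. For every $\mu$, one cycle maps every state supported in $\mathcal B^\mu_{\delta N}$ to within trace distance $e^{-cN}$ of a state supported in $\mathcal B^\mu_{\delta^{11/10}N}$.*

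The errors may be coherent and may be chosen with full knowledge of the Hamiltonian. Repeating the cycle preserves the memory for $e^{cN/2}$ rounds, even if an adversary acts on $\delta N/2$ spins between rounds. The proof, in Appendix C, uses the full quantum evolution, including the noncommuting terms of all other memories.

## V. Discussion

For the families in the table with $q\ge2$, we have determined the optimal capacity exponent. For graph states we have also obtained retrieval with that exponent. Entangled memories are therefore workable, but each correlation used to recognize them occupies $d$ of the $k$ available spins, and holding them in place occupies $\ell$.

Several cases are not settled. We prove only the upper bound when $q=1$ and for singlets without frames. The two exponents can differ when $\ell<\ell'$, and we expect that the logarithms in Theorem 1 can be removed. Finally, Eq. (1) measures energy relative to the intended memory. Theorem 1 does not exclude lower-energy valleys around modified states. Indeed, the table shows that slightly polarizing a Bell pair raises the exponent to $k-2$, which suggests a practical way to improve dimer memories.

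## Appendix A: Upper Bound on the Capacity

It suffices to take $K=\lceil N^q(\log N)^{2k^2+3}\rceil$. Put $\eta=(\log N)^{-k^2-1}$. In this appendix the constants $c,C$ may depend on $k$, $\delta$, and $\phi$ or $\Delta$.

### 1. Correlation Functions

Label a Pauli string $\sigma_S$ by a set $S$ of indices $a=(i,\alpha)$ with distinct sites $i$. Let $\mathcal A$ be the real commutative algebra with basis $y^S$, $|S|\le k$. The product $y^Sy^T$ equals $y^{S\cup T}$ if the sites are disjoint and $|S|+|T|\le k$, and is zero otherwise.

A state $\rho$ defines $\hat\rho=\sum_S\operatorname{tr}(\rho\sigma_S)y^S$. We drop the constant part of $H=\sum_Sh_S\sigma_S$ and put $h=\sum_Sh_Sy^S$. Then $\operatorname{tr}H\rho=\langle h,\hat\rho\rangle$ in the Euclidean inner product. The Euclidean norm obeys $\|ff'\|\le C\|f\|\|f'\|$. We write $f_j$ for the part of degree $j$, and $f[\theta]=\sum_j\theta^jf_j$.

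View $f_j$ as a symmetric tensor that vanishes when a site is repeated. A *flattening* of a tensor is the matrix obtained by dividing its slots into two nonempty groups. Let $\|\cdot\|_\flat$ be the largest operator norm of a flattening, or the Euclidean norm for tensors of order one. For $f$ without constant term put $\|f\|_\flat=\max_j\|f_j\|_\flat$. Then
$$c\|f\|_\flat\le\|f\|\le C\sqrt N\|f\|_\flat .$$

For a random $z\in\mathbb R^{3N}$ write $z^S=\prod_{a\in S}z_a$ and $\hat z=\sum_S\mathbb E[z^S]y^S$. Consider the following *overwriting channel*. Sample $z$, and independently with probability $\theta$ replace each spin $i$ by the state $(1+\mathbf z_i\cdot\boldsymbol\sigma_i)/2$. It acts on correlations as
$$\hat\rho\longmapsto\hat\rho[1-\theta]\;\hat z[\theta]. \tag{A1}$$

### 2. Spins with Prescribed Correlations

Our tool is a multivariate Cornish–Fisher construction [17]. The bound on diagrams follows the input–output method of Ref. [18]. Related norm bounds for cumulants of Gaussian polynomials appear in Ref. [19].

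**Lemma 1.** *If $\kappa\in\mathcal A$ has no constant term and $\|\kappa\|_\flat\le C\eta$, there is a random $z$ with $\max_a|z_a|\le1/\log N$ and $\|\hat z-e^\kappa\|\le e^{-c\log^2N}$.*

*Proof.* Let $g_a$ be independent standard Gaussians. For $t\in\mathcal A$ with terms of degree at least two, put
$$\zeta_a=g_a+\sum_{S\ni a}t_S\,g^{S\setminus a}.$$
These variables are centered. By Wick's theorem, the joint cumulant of $(\zeta_a)_{a\in S}$ is a sum over connected pairings. Pairings within one factor vanish, because $t$ vanishes on repeated indices. For $|S|\ge2$, the terms containing no $t$ vanish, and those containing one $t$ sum to $|S|t_S$. The cumulant is thus
$$|S|t_S+R(t)_S .$$
Here $R(t)$ is a linear combination of boundedly many connected tensor networks. Each has between two and $k$ vertices, each vertex is a homogeneous part of $t$, and each vertex has at least one open leg.

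We claim that the $\flat$-norm of such a network is at most the product of the $\flat$-norms of its vertices. Divide the open legs into nonempty sets of inputs and outputs, and order the vertices in three groups:

1. vertices without an output leg, by decreasing graph distance from the set of vertices that have one;
2. vertices with both kinds of leg;
3. vertices without an input leg, by increasing distance from the set of vertices that have one.

Orient the internal edges forward. Every vertex now has both an incoming and an outgoing leg. The flattened network is therefore a product of flattenings of its vertices, tensored with identities. This proves the claim.

Restricting an order-$j$ tensor to distinct sites costs at most a factor $j^j$ in $\flat$-norm. To see this, color the sites uniformly with $j$ colors, restrict slot $m$ to color $m$, and average. By multilinearity, for $t,t'$ of $\flat$-norm at most one,
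$$\|R(t)-R(t')\|_\flat\le C\max(\|t\|_\flat,\|t'\|_\flat)\,\|t-t'\|_\flat .$$

Let $\lambda=\frac12(\log N)^{-k}$, so that $\lambda^{-j}\|\kappa_j\|_\flat\le C/\log N$. The contraction mapping theorem gives a solution of
$$jt_j+R(t)_j=\lambda^{-j}\kappa_j\qquad(2\le j\le k)$$
with $\|t\|_\flat=O(1/\log N)$. The vector $z_a=\kappa_{\{a\}}+\lambda\zeta_a$ then has joint cumulants $\kappa_S$, so $\hat z=e^\kappa$.

Each $\zeta_a$ has degree at most $k-1$ and variance at most $1+C\|t\|_\flat^2$. A Gaussian polynomial $\zeta$ of degree at most $m$ satisfies $\Pr(|\zeta|>s\|\zeta\|_2)\le e^{-c_ms^{2/m}}$ for $s\ge2$ [20, Theorem 6.7]. Hence $\max_a|z_a|\le1/\log N$ outside an event of probability $e^{-c\log^2N}$. Set $z=0$ on that event. The Cauchy–Schwarz inequality bounds the resulting change in the moments. ∎

### 3. Damage That Lowers the Energy

**Lemma 2.** *Fix $\theta\in(0,1)$ and $1\le d\le\ell$. Suppose that $u\in\mathcal A$ has no terms of degree below $\ell$, that $v\in\mathcal A$ has bounded coefficients and no terms of degree below $d$, and that*
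$$\|u\|_\flat,\quad\|u_{\le k-d}\|,\quad\|v_{\le k-\ell}\|\;\le\;C\eta. \tag{A2}$$
*Then for every $h$ without constant term there is a $z$ as in Lemma 1 with*
$$\langle h,(1+v)\hat z[\theta]\rangle\le\langle h,1+v+u\rangle-\tfrac12N^{-k^2}\|h\| .$$

*Proof.* We may assume $\|h\|=1$. Define $\kappa$ by the terminating series
$$\kappa[\theta]=\log\Big(1+\frac{u-N^{-k^2}h}{1+v}\Big).$$
Since $\|u\|,\|v\|\le CN^{k/2}$, the terms containing $h$ have norm $O(N^{-k^2/2})$. The remaining terms are $u$ itself and products of two or more factors $u$ or $v$, at least one of which is $u$.

In such a product, a factor $u$ contributes only its degrees up to $k-d$, and a factor $v$ only its degrees up to $k-\ell$. Each product therefore has Euclidean norm $O(\eta^2)$. Thus $\|\kappa\|_\flat\le C\eta$. Lemma 1 gives $(1+v)\hat z[\theta]=1+v+u-N^{-k^2}h$ up to an error of norm $e^{-c\log^2N}$. ∎

We certify damage through entropy. We have $\dim\mathcal B_j^\mu\le(3eN/j)^j$. Dephasing in the eigenspaces of $D_\mu$ and using concavity gives
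$$S(\rho)\le\log(N+1)+Nr\log(3e/r),\qquad r=\operatorname{tr}\rho D_\mu/N. \tag{A3}$$
A state in the basin with entropy at least $\theta N/10$ is therefore damaged, for some $\epsilon_0$ depending only on $\theta$.

To verify (A2) we use the matrix Bernstein inequality [21, Theorem 1.6]. Let $M_\mu$ be independent centered $d_1\times d_2$ matrices with $\|M_\mu\|\le L$. Suppose that $\sum\mathbb EM_\mu M_\mu^T$ and $\sum\mathbb EM_\mu^TM_\mu$ have norm at most $\sigma^2$. Then
$$\Pr\Big(\Big\|\sum_\mu M_\mu\Big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{\sigma^2+Ls/3}\Big).$$
For polynomial dimensions, $L\le CN^q$ and $\sigma^2\le CKN^q$, our choice of $K$ gives
$$\Big\|K^{-1}\sum_\mu M_\mu\Big\|\le C\eta\qquad\text{with probability }1-o(1). \tag{A4}$$

### 4. Memories with Random Frames

For each memory we choose a state $\chi_\mu$ to be fed into the overwriting channel. For graph memories and arbitrary templates, take $\chi_\mu=\psi^\mu$ and $\theta=\delta/8$. For arbitrary templates we also set $d=\ell=1$.

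For clusters, consider the convex set of vectors of Pauli expectations of weights $1,\dots,\ell-1$ on $w$ spins. By the definition of $\ell$, no supporting hyperplane passes through the vector of $\phi$. That vector is an interior point, so some full-rank state $\omega$ has the same expectations. Put $\theta_1=\delta/8$ and
$$\phi'=(1-\theta_1)\phi+\theta_1\omega .$$
The inverse of single-spin depolarization at rate $\theta$ changes $\phi'$ by a traceless $O(\theta)$ term. For a sufficiently small constant $\theta\le\theta_1$ it therefore maps $\phi'$ to $(1-\theta_1)\phi+\theta_1\omega'$, where $\omega'$ is a state. Let $\chi_\mu$ be the product of these states over the clusters, in the frame $W_\mu$. Thus $\chi_\mu$ replaces each cluster by $\omega'$ with probability $\theta_1$, and its depolarized version is a product of copies of $\phi'$.

In all cases define
$$v^\mu=\hat\chi_\mu[1-\theta]-1,\qquad u^\mu=\hat\psi^\mu-1-v^\mu,$$
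and let $u,v$ be their averages over $\mu$. We claim that $u^\mu$ and $v^\mu$ have no terms below degrees $\ell$ and $d$, respectively, and that each of the following numbers is $O(N^q)$:

- the number of nonzero coefficients of $u^\mu$ involving a given site;
- the number of nonzero coefficients of $u^\mu_{\le k-d}$;
- the number of nonzero coefficients of $v^\mu_{\le k-\ell}$.

For arbitrary templates this is immediate.

For clusters, a string with a nonzero coefficient meets every cluster that it touches in at least $d$ sites. For $u^\mu$ it must also meet some cluster in at least $\ell$ sites. In the first count the string touches at most $q+1$ clusters, one of which is fixed. In the other two it touches at most $q$.

For graphs, nonzero coefficients correspond to products of the checks in a set $T$, and the support of such a product contains $T$. Take $i\in T$. Each neighbor of $i$ either lies in the support or has a second neighbor in $T$. Since there are no cycles of length three or four, this gives $\Delta$ distinct support sites besides $i$. Every nontrivial product thus has weight at least $d$. Now split $T$ into components, joining vertices at distance at most two. The components give factors with disjoint supports. A string of weight $j\le k$ therefore consists of at most $\lfloor j/d\rfloor$ pieces of bounded diameter, and the three counts follow.

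The frame multiplies the coefficient of $y^S$ by a random sign $\varsigma(S)$. These signs are multiplicative over disjoint sets and satisfy $\mathbb E\varsigma(S)\varsigma(S')=\delta_{SS'}$. Hence $\|u_{\le k-d}\|^2$ and $\|v_{\le k-\ell}\|^2$ have expectation $O(N^q/K)=o(\eta^2)$.

Let $M_\mu$ be a flattening of $u^\mu_j$. It is centered, and its norm is at most $CN^{(q+1)/2}\le CN^q$. An entry of $\mathbb EM_\mu M_\mu^T$ vanishes unless its two indices are orderings of the same set. The remaining entries are $O(N^q)$ by the first count. The same holds for the transpose. Markov's inequality and (A4) now give (A2) with probability $1-o(1)$. This event does not depend on $H$.

Given $H$, choose $z$ by Lemma 2 and overwrite each $\chi_\mu$. By (A1), the average energy of the resulting states is at least $\frac12N^{-k^2}\|h\|$ below that of the memories.

Condition on between $\theta N/2$ and $2\theta N$ spins being overwritten and, for clusters, on at most $2\theta_1N$ spins lying in replaced clusters. This changes each energy by at most $e^{-cN}\|h\|$, and it places each state in its basin. Every overwritten spin contributes entropy at least $1/2$. By concavity and (A3), all the states are damaged. Their average energy does not exceed that of the memories, so Eq. (1) fails for some $\mu$. This includes the case $h=0$.

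### 5. Singlet Coverings

Singlets need a further argument, because a large multiple of $\mathbf S_{\rm tot}^2$ penalizes the states just constructed. We will return the damaged states to total spin zero. Take $\theta=\delta/8$.

*Reduction of the Hamiltonian.* Let $\mathcal I\subset\mathcal A$ be the ideal generated by the three elements $Y^\alpha=\sum_iy^{\{(i,\alpha)\}}$. Call $h$ *harmonic* if it is orthogonal to $\mathcal I$. Equivalently, summing $h_j$ over the site in any one slot gives zero. For a harmonic tensor and any set $I$ of sites,
$$\text{the sum of a slot over sites outside }I=-\,\text{its sum over sites in }I. \tag{A5}$$

The operator with coefficients $Y^\alpha y^T$ agrees, up to terms of lower weight, with $\frac12\{\sum_i\sigma_i^\alpha,\sigma_T\}$. The latter has zero expectation at total spin zero. Working down from the top degree, we may replace $H$ by a harmonic Hamiltonian, up to a constant, without changing any expectation in that sector. Averaging over global rotations preserves harmonicity. We thus assume that $h$ is harmonic and rotation invariant. In particular $h_1=0$.

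*Restoring total spin zero.* Let $\rho$ be a covering after overwriting, conditioned as above. Choose a uniformly random set $R$ of $r=2\lfloor\theta N/20\rfloor$ spins. Discard them, and average the remaining spins over global rotations.

Before this average, and given all random choices, the remainder is a product of singlets and single spins of polarization $o(1)$. By Hoeffding's inequality, any given component of its spin exceeds $r/4$ in magnitude with probability at most $e^{-cN}$. After the average, $S^z$ is uniformly distributed given the total spin $S$. Hence $\Pr(S>r/2)\le e^{-cN}$. Remove this part and renormalize.

For each remaining $S$, couple the spin-$S$ multiplet to a spin-$S$ multiplet of $R$ to obtain total spin zero. Take the multiplicity space of $R$ to be maximally mixed. This preserves the marginal on the remainder and is symmetric under permutations of $R$. Call the result, averaged over $R$, $\rho'$.

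Dimers that meet neither $R$ nor the overwritten set stay intact, so $\rho'$ lies in the basin. Concavity and the Araki–Lieb inequality give
$$S(\rho')\ge\tfrac12(\theta N/2-r)-r\log2-o(N)\ge\theta N/10 .$$
Thus $\rho'$ is damaged.

*Energy after restoration.* For fixed $R$, the part of a Pauli string lying in $R$, of weight $m$ say, may be averaged over permutations of $R$. It becomes a polynomial of degree $m$ in $\Sigma^\alpha=\sum_{i\in R}\sigma_i^\alpha$, with leading term
$$\frac{\Sigma^{\alpha_1}\cdots\Sigma^{\alpha_m}}{r(r-1)\cdots(r-m+1)} .$$
On vectors of total spin zero, $\Sigma^{\alpha_1}\cdots\Sigma^{\alpha_m}$ acts as $(-1)^m\bar\Sigma^{\alpha_m}\cdots\bar\Sigma^{\alpha_1}$, where $\bar\Sigma$ sums over the complement of $R$. Make this substitution, take the Hermitian part, and average over $R$. This defines a linear map $\Lambda$ that commutes with site permutations and does not increase weight.

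Consider the coefficient of $\Lambda h_j$ on a string with site set $I$. By symmetry, it is a combination of sums of entries of $h_j$ in which each slot is either fixed in $I$ or summed outside $I$. By (A5), only entries with all their sites in $I$ matter. The coefficient therefore vanishes if $|I|<j$.

If $|I|=j$, only leading terms contribute, and the coefficient is
$$\pi_j\sum_{Q\subseteq\{1,\dots,j\}}(-1)^{|Q|}\,\mathrm{Av}_Q\,h_j,\qquad \pi_j=\Pr(I\cap R=\emptyset)\ge c .$$
Here $\mathrm{Av}_Q$ averages the sites in the slots $Q$ over distinct sites outside $I$. By (A5), each term with $Q\ne\emptyset$ is a sum of boundedly many copies of $h_j$, with sites permuted among the slots and coefficients $O(1/N)$. Consequently $h'=\Lambda h$ is harmonic and rotation invariant, and
$$\|h'_j-\pi_jh_j\|\le C\|h\|/N,\qquad \big|\operatorname{tr}H\rho'-\langle h',\hat\rho\rangle\big|\le e^{-cN}\|h\|. \tag{A6}$$

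*Correlations of the memories.* Let $f=K^{-1}\sum_\mu(\hat\psi^\mu-\mathbb E\hat\psi^\mu)$. The element $\mathbb E\hat\psi^\mu-1$ is permutation invariant, so it is a polynomial in the $Y^\alpha$ and lies in $\mathcal I$. The average memory energy is therefore $\langle h,f\rangle$.

Nonzero coefficients of $\hat\psi^\mu$ are supported on unions of dimers. There are $O(N^q)$ of degree at most $k-2$, so $\|f_{\le k-2}\|\le\eta$ with probability $1-o(1)$.

Let $M$ be a flattening of $\hat\psi^\mu_j$ with $s$ row slots, where $j\le2q+2$ is even. A given row contains $m$ whole dimers with probability $O(N^{-m})$. It then has $O(N^{j/2-s+m})$ nonzero entries, and each of the corresponding columns has $O(N^m)$. Since $s-m\ge1$, the absolute row sums of $\mathbb EMM^T$ are $O(N^{j/2-1})=O(N^q)$. The same holds for the transpose. Centering only decreases these second-moment matrices, and $\|M\|\le CN^{(q+1)/2}$. By (A4), $\|f\|_\flat\le C\eta$ with probability $1-o(1)$.

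*Conclusion.* If $h=0$, any of the damaged states above violates Eq. (1). Otherwise, (A6) and $\|f\|\le C\sqrt N$ allow us to add a multiple of $h'$, of norm $O(N^{-1/2})$, to $\sum_j\pi_j^{-1}f_j$ so that the result $\tilde f$ satisfies
$$\langle h',\tilde f\rangle=\langle h,f\rangle .$$
The pair $v=f[1-\theta]$, $u=\tilde f-v$ obeys the hypotheses of Lemma 2 with $d=\ell=2$. Apply that lemma to $h'$. Modulo $\mathcal I$, the average overwritten covering has correlations $(1+v)\hat z[\theta]$, up to the exponentially small effect of conditioning. By (A6), the restored states have average energy at most
$$\langle h,f\rangle-cN^{-k^2}\|h\|+e^{-cN}\|h\| .$$
Equation (1) again fails for some $\mu$. This completes the proof of Theorem 1. ∎

## Appendix B: Capacity of the Hebbian Hamiltonian

In this appendix we write $q$ for $q'\ge2$. The constants $c,C$ depend only on $k$ and on $\phi$ or $\Delta$.

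Each memory is a product state over $n=\Theta(N)$ *cells*. For cluster memories the cells are the clusters. For graph memories they are the qubits labeling the basis $\prod_{i\in T}Z_i|\psi^\mu\rangle$. In both cases $x_\mu$ and $b_\mu$ are averages of traceless single-cell operators.

Fix $\mu$, and let $G$ count its cells that are not in their memory state. A Pauli string of weight at most $k$ acts on boundedly many cells. Also
$$\mathcal B^\mu_j\subset\{G\le Cj\},\qquad\{G\le j\}\subset\mathcal B^\mu_{Cj},$$
and hence $D_\mu\preceq CG$.

### 1. Crosstalk

Let $\overline{\operatorname{tr}}$ be the normalized trace, and put $V=-N\sum_{\nu\ne\mu}(F_\nu-\overline{\operatorname{tr}}F_\nu)$.

**Lemma 3.** *For every sufficiently small $s>0$ there is $\alpha>0$ with the following property. Let $\Pi$ be a projector of rank at most $e^{sN}$ on the spins and at most $N$ ancillas, independent of the frames $W_\nu$ with $\nu\ne\mu$. If $K\le\alpha N^q$, then $\|\Pi V\Pi\|\le Cs^{3/2}N$ with probability at least $1-Ce^{-sN}$.*

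*Proof.* Averaging any operator over a random frame gives its normalized trace times the identity. Under $\overline{\operatorname{tr}}$, each of $x=x_\nu$ and $b'=b_\nu-\frac q{q+1}x_\nu$ is an average of $n$ independent bounded centered variables. They therefore have Gaussian tails, and their normalized Schatten norms satisfy $\|x\|_m,\|b'\|_m\le C\sqrt{m/N}$.

Let $T_\nu$ project onto $|x_\nu|\le\gamma=C\sqrt s$, with $C$ large enough that $\mathbb E\operatorname{tr}\Pi(1-T_\nu)\le2e^{-4sN}$. Outside an event of probability $2Ke^{-2sN}$, we have $\|(1-T_\nu)\Pi\|\le e^{-sN}$ for all $\nu\ne\mu$. Up to an error $o(1)$, we may then replace $-V$ by $\sum_{\nu\ne\mu}X_\nu$, where $X_\nu$ is the traceless part of $\frac N2\{x^qT_\nu,b'\}$.

For $\gamma\le1$, Hölder's inequality gives $\|X_\nu\|_4\le CN^{(1-q)/2}$ and $\|X_\nu\|_m\le C\gamma^{q-1}m\le C\gamma m$. By Cauchy–Schwarz,
$$\overline{\operatorname{tr}}|X_\nu|^m\le CN^{1-q}(C\gamma m)^{m-2}\qquad(m\ge2).$$
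Thus $\mathbb Ee^{\pm\lambda X_\nu}$ is a scalar, and it is at most $\exp(C\lambda^2N^{1-q})$ for $\lambda=c/\gamma$.

Following Ahlswede and Winter [22], apply the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ once for each $\nu$:
$$\mathbb E\operatorname{tr}\exp\Big(\pm\lambda\sum_{\nu\ne\mu} X_\nu-2N(1-\Pi)\Big)\le e^{C\lambda^2\alpha N}\big(e^{sN}+1\big).$$
For one of the two signs, the trace is at least $\exp(\lambda\|\Pi\sum X_\nu\Pi\|)$. Choose $\alpha$ so that $C\lambda^2\alpha\le s$. Markov's inequality then bounds the norm by $3sN/\lambda=Cs^{3/2}N$. ∎

### 2. The Energy Barrier

Let $\Pi_r$ project onto $G\le rN$. For small $r$ its rank is at most $e^{Cr\log(1/r)N}$. Put $\xi=x_\mu-1$ and $\Gamma=1-b_\mu$. Then $\Gamma$ commutes with $G$, and $cG\preceq N\Gamma\preceq CG$.

On one cell, $A-1=t+t^\dagger+Q(A-1)Q$, where $Q=1-\phi$ and $t=\phi AQ$. Cauchy–Schwarz over the cells gives $\|\sum t\,\Pi_r\|\le CN\sqrt r$. Taking adjoints handles $t^\dagger$, so $\|\xi\Pi_r\|\le C\sqrt r$ for $r\ge1/N$. Moreover $\xi$ changes $G$ by at most one. Expanding in $\xi$ gives
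$$F_\mu=x_\mu^q-\frac q{q+1}x_\mu^{q+1}-\frac12\{x_\mu^q,\Gamma\}=\frac1{q+1}-\frac q2\xi^2-\Gamma+E,$$
where $\|\Pi_rE\Pi_r\|\le Cr^{3/2}$.

Fix small constants $\epsilon'<r_0$, and apply Lemma 3 at the finitely many dyadic radii between them, for every $\mu$. For sufficiently small $\alpha$, with probability $1-e^{-\Omega(N)}$,
$$H_{\rm Hebb}=E_0+N\Gamma+\frac q2N\xi^2+U,\qquad\|\Pi_rU\Pi_r\|\le Cr^{5/4}N\quad(\epsilon'\le r\le r_0),$$
where $E_0$ is a scalar.

The operator $U$ changes $G$ by a bounded amount. It is therefore block tridiagonal when the values of $G$ are grouped into intervals of bounded length. Bound each block using the smallest admissible $\Pi_r$ that contains it. For $\rho$ supported in $\mathcal B^\mu_{\delta N}$ and $\epsilon'\le\delta$, this gives
$$|\operatorname{tr}\rho U|\le CN\operatorname{tr}\rho\,(G/N+\epsilon')^{5/4}\le C\delta^{1/4}(\operatorname{tr}\rho G+\epsilon'N).$$

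In the memory itself, $\Gamma$ vanishes and $\langle\xi^2\rangle=O(1/N)$. For small $\delta$ we conclude that
$$\operatorname{tr}H_{\rm Hebb}\rho-\langle\psi^\mu|H_{\rm Hebb}|\psi^\mu\rangle\ge c\operatorname{tr}\rho D_\mu-C\epsilon'N-O(1).$$
Choosing $\epsilon'$ sufficiently small compared with $\epsilon$ proves Theorem 2. ∎

## Appendix C: The Cooling Cycle

For graph memories, $x_\mu=1-2G/N$, and $Z_i$ flips cell $i$ alone. Up to a scalar, Eq. (3) equals
$$H_0+V+N\,P(G/N),\qquad H_0=\sum_i\big(2Q_i+2n_i+JZ_i\tau_i^x\big).$$
Here $Q_i$ is the occupation of cell $i$, and $P$ is a fixed polynomial vanishing to second order at zero. Choose
$$m=\lceil\delta^{-3/8}\rceil,\qquad J=\frac2{\sqrt{4m^2-1}},\qquad t_0=\frac\pi{2J}.$$

The evolution $U_0(t)=e^{-iH_0t}$ factorizes over cell–ancilla pairs. Since $Jt_0=\pi/2$, it exchanges $|10\rangle$ and $|01\rangle$ at time $t_0$. Since $t_0\sqrt{4+J^2}=m\pi$, it returns $|00\rangle$ and $|11\rangle$ to themselves. Both statements hold up to phases. With $N_{\rm a}=\sum_in_i$, it follows that
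$$U_0(t_0)^\dagger GU_0(t_0)=N_{\rm a}. \tag{C1}$$

At intermediate times, $|00\rangle$ is excited with probability at most $J^2/(4+J^2)=1/(4m^2)$. Put $L=G+N_{\rm a}$. Splitting each pair into $|00\rangle$ and its complement gives
$$U_0(t)^\dagger GU_0(t)\preceq\frac N{2m^2}+2L. \tag{C2}$$

We work in the interaction picture, where the perturbation is
$$V_I(t)=U_0(t)^\dagger\,[V+NP(G/N)]\,U_0(t).$$
Each of its terms acts on boundedly many pairs, so it changes $L$ and $N_{\rm a}$ by bounded amounts. Initially $N_{\rm a}=0$ and $L\le d\delta N$. Let $\Pi$ project onto $L\le2d\delta N$.

The projector $U_0(t)\Pi U_0(t)^\dagger$ depends only on memory $\mu$ and has rank at most $e^{C\delta\log(1/\delta)N}$. Apply Lemma 3 for every $\mu$ on a time grid of spacing $N^{-q-2}$. Because $\|[H_0,V]\|\le CN^{q+2}$, its bound extends to all $t\le t_0$.

The operator on the left of (C2) changes $L$ by at most two. Equation (C2) therefore bounds the contribution of $P$ to $\Pi V_I\Pi$ by $C(m^{-2}+\delta)^2N\le C\delta^{3/2}N$. Since $t_0\le Cm$,
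$$\int_0^{t_0}\|\Pi V_I(t)\Pi\|\,dt\le\beta N,\qquad\beta=C\delta^{9/8}\log^{3/2}(1/\delta).$$

Consider the Dyson series generated by $\Pi V_I(t)\Pi$. Its term of order $j$ has norm at most $(\beta N)^j/j!$, so the orders $j\ge e^2\beta N$ contribute at most $Ce^{-\beta N}$. The lower orders produce only vectors with
$$N_{\rm a}\le C\beta N,\qquad L\le(d\delta+C\beta)N .$$
For small $\delta$, the operator $(1-\Pi)V_I(t)$ annihilates these vectors. Duhamel's formula then shows that the true and projected evolutions differ by at most $\mathrm{poly}(N)e^{-\beta N}$, uniformly over the input.

By (C1), the final state has $G\le C\beta N$ up to this error. For small $\delta$ we have $C\beta\le\delta^{11/10}$. Finally, $\{G\le j\}\subset\mathcal B^\mu_j$ for graph memories. This proves Theorem 3. ∎
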